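\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\textnormal{TV}}

\begin{document}
\title{Pinsker's Inequality for $f_\alpha$-Divergence\\ via a Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Pinsker inequality for $f_\alpha$-divergence that Grosse, Saeidian, Oechtering and Skoglund use to bound privacy amplification. Earlier proofs of its tight part, where the total variation distance $t$ is at least $1/\alpha$, pass to binary distributions and then solve a minimization problem. We remove both steps. The tangent to $z^{1-\alpha}$ at $z=1-t$ is nonpositive at $z=1$ exactly when $t\geq 1/\alpha$, and the bound follows from this fact by taking one expectation. The remaining cases come from the Cauchy--Schwarz and Jensen inequalities. No result on divergences is assumed, not even data processing or the classical Pinsker inequality. We also derive the resulting strong data processing and privacy amplification bounds.
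\end{abstract}

\section{Introduction}

Passing the output of a locally private mechanism through a further channel never harms privacy, and often improves it. For \emph{Rényi local differential privacy} (RLDP) of order $\alpha>1$, Grosse et al.~\cite{GSOS} quantify the improvement by moving from Rényi-divergence to total variation distance at the input of the channel, and back again at its output. The way back is an inequality of Binette~\cite{Bin}. The way there is their main theorem \cite[Theorem~8]{GSOS}, a lower bound with three cases. Two cases are inherited from the orders $1$ and $2$. The third, which is tight for every order, reads
\begin{equation}\label{eq:intro}
D_\alpha(P\|Q)\geq\log\frac1{1-t}\quad\text{if } t=\TV(P\|Q)\geq\frac1\alpha .
\end{equation}
In the existing proofs, $1/\alpha$ is the value of $t$ at which the minimizer of a binary divergence reaches the boundary of its domain. In this paper we obtain \eqref{eq:intro} without looking for a minimizer.

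\subsection{Contributions}
\begin{itemize}
\item In Section~\ref{sec:pinsker}, we prove \cite[Theorem~8]{GSOS} in full, on arbitrary alphabets and assuming only $P\ll Q$. The new part is a tangent line proof of \eqref{eq:intro}. The other two cases use classical arguments, which we write out.
\item In Sections~\ref{sec:sdpi} and~\ref{sec:rldp}, we deduce the contraction and amplification bounds of \cite{GSOS}, so that these too have self-contained proofs.
\end{itemize}

\subsection{Related Work}
The proof in \cite{GSOS} follows the joint range method of Harremo\"es and Vajda~\cite{HV}. It quotes a reduction to binary pairs, differentiates the binary divergence twice along pairs at a fixed distance, and locates the minimum from the signs of the derivatives. One case also quotes Pinsker's inequality and the monotonicity of $D_\alpha$ in $\alpha$. Inequality \eqref{eq:intro} is also the case $\varepsilon=0$ of an earlier result of Asoodeh et al.~\cite[Theorem~4]{ALCKS}, who use the joint range to reach a convex program in one variable. More recently, Wienecke et al.~\cite[Section~III~A]{WKS} derive \eqref{eq:intro} by a binary reduction, a minimization in two variables and a Legendre transform.

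Integrating a pointwise inequality in the likelihood ratio is a standard technique; see the functional domination method of Sason and Verd\'u~\cite{SV}. The closest use of it that we know is by Canonne et al.~\cite[Proposition~12]{CKS}. In our terms, they use the tangent to $z^{1-\alpha}$ that passes through $(1,0)$, and the resulting bound matches \eqref{eq:intro} only at $t=1/\alpha$. We let the point of tangency depend on $t$ and allow the minorant to become negative. Integrating $\chi^2$-type bounds along a mixture path is a known route to the classical Pinsker inequality, see \cite{BT,NS}, and the concluding use of Jensen's inequality corresponds to that in \cite{GSOS}.

\section{Preliminaries}
Throughout, $\alpha>1$, logarithms are natural, and $0\log0=0\cdot\infty=0$. We write $x_+=\max\{x,0\}$. For probability measures $P\ll Q$, let $L=dP/dQ$ and $Z=1/L$. Then $\E_Q[L]=1$, and $0<Z<\infty$ holds $P$-almost surely.

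\subsection{$f_\alpha$-divergence and Total Variation}
The \emph{$f_\alpha$-divergence} is $D_{f_\alpha}(P\|Q)=\E_Q[L^\alpha]-1$. We will work with the moment
\begin{equation}\label{eq:moment}
M\coloneqq 1+D_{f_\alpha}(P\|Q)=\E_P[L^{\alpha-1}]=\E_P[Z^{1-\alpha}],
\end{equation}
in terms of which the \emph{Rényi-divergence} is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log M$. The \emph{total variation distance} $t=\TV(P\|Q)$ is
\begin{equation}\label{eq:tv}
t=\tfrac12\E_Q|L-1|=\E_Q[(L-1)_+]=\E_Q[(1-L)_+].
\end{equation}
By a change of measure,
\begin{equation}\label{eq:overlap}
\E_P[\min\{Z,1\}]=\E_Q[\min\{1,L\}]=1-t.
\end{equation}
In particular, $t<1$.

\subsection{Contraction Coefficients}
A channel $P_{Y|X}$ between finite alphabets maps inputs $P_X,Q_X$ to outputs $P_Y,Q_Y$. Given a set $\mathcal P$ of input distributions, $\eta_{\TV}(P_{Y|X},\mathcal P)$ is the least $\eta\geq0$ such that $\TV(P_Y\|Q_Y)\leq\eta\,\TV(P_X\|Q_X)$ for all $P_X,Q_X\in\mathcal P$.

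\section{Pinsker-type Inequalities from Chords and Tangents}
\label{sec:pinsker}
A convex function lies below its chords and above its tangents. The first fact gives the upper bound in \cite[Theorem~6]{GSOS}. We need it only for the applications, and the argument is essentially Binette's.

\begin{theorem}[Reverse Pinsker inequality \cite{Bin}]\label{thm:reverse}
Let $P\ll Q$ and $v\leq L\leq u$, where $0\leq v\leq1\leq u\leq\infty$. Then $D_{f_\alpha}(P\|Q)\leq\TV(P\|Q)R_\alpha(u,v)$, where
\[
R_\alpha(u,v)\coloneqq\frac{u^\alpha-1}{u-1}-\frac{1-v^\alpha}{1-v}\geq0,
\]
with the quotients extended by their limits at $1$ and $\infty$.
\end{theorem}
\begin{IEEEproof}
By convexity, the first quotient is at least $\alpha$ and the second is at most $\alpha$. The claim is trivial if $P=Q$ or $u=\infty$. Otherwise $v<1<u<\infty$, and the chords of $x^\alpha-1$ over $[1,u]$ and $[v,1]$ give
\[
L^\alpha-1\leq\frac{u^\alpha-1}{u-1}(L-1)_+-\frac{1-v^\alpha}{1-v}(1-L)_+ .
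\]
Take the expectation under $Q$ and use \eqref{eq:tv}.
\end{IEEEproof}

We now turn to the main theorem. In \cite{GSOS}, it is stated for mutually absolutely continuous measures, with \eqref{eq:b} restricted to $t<1/\alpha$, and \eqref{eq:c} restricted to $t<1/\alpha$ and $\alpha<2$. We do not need these restrictions.

\begin{theorem}[Pinsker inequality for $f_\alpha$-divergence {\cite[Theorem~8]{GSOS}}]\label{thm:pinsker}
Let $\alpha>1$, $P\ll Q$ and $t=\TV(P\|Q)$. Then
\begin{align}
D_{f_\alpha}(P\|Q)&\geq(1-t)^{1-\alpha}-1&&\text{if }t\geq1/\alpha,\label{eq:a}\\
D_{f_\alpha}(P\|Q)&\geq(1+4t^2)^{\alpha-1}-1&&\text{if }\alpha\geq2,\label{eq:b}\\
D_{f_\alpha}(P\|Q)&\geq e^{2(\alpha-1)t^2}-1&&\text{always.}\label{eq:c}
\end{align}
\end{theorem}
\begin{IEEEproof}
We may assume $M<\infty$.

\emph{Proof of \eqref{eq:a}.} Let $\ell$ be the tangent to the convex function $z^{1-\alpha}$ at $z=1-t$. Its value at $1$ is
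\[
(1-t)^{1-\alpha}-(\alpha-1)t(1-t)^{-\alpha}=\frac{1-\alpha t}{(1-t)^{\alpha}}\leq0 .
\]
Hence
\begin{equation}\label{eq:tangent}
z^{1-\alpha}\geq\ell(\min\{z,1\})\quad\text{for all }z>0,
\end{equation}
by convexity if $z\leq1$, and because $\ell(1)\leq0$ if $z>1$. Since $\ell$ is affine, \eqref{eq:moment} and \eqref{eq:overlap} give
\[
M\geq\ell\big(\E_P[\min\{Z,1\}]\big)=\ell(1-t)=(1-t)^{1-\alpha}.
\]

\emph{Proof of \eqref{eq:b} and \eqref{eq:c}.} For $0\leq s<1$, the variable $1-s+sL$ is positive and has mean $1$ under $Q$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E_Q\bigg[\frac{(L-1)^2}{1-s+sL}\bigg]\geq\big(\E_Q|L-1|\big)^2=4t^2 .
\end{equation}
At $s=0$, this says $\E_P[L]=\E_Q[L^2]\geq1+4t^2$. Next, integrate \eqref{eq:cs} against $(1-s)\,ds$. By Tonelli's theorem and Taylor's formula
\[
x\log x-x+1=\int_0^1\frac{(x-1)^2}{1-s+sx}\,(1-s)\,ds,\qquad x\geq0,
\]
we get $\E_P[\log L]=\E_Q[L\log L]\geq2t^2$. Both claims now follow from Jensen's inequality, which gives $M\geq(\E_P[L])^{\alpha-1}$ for $\alpha\geq2$, and $M\geq e^{(\alpha-1)\E_P[\log L]}$ for all $\alpha>1$.
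\end{IEEEproof}

Figure~\ref{fig:tangent} illustrates \eqref{eq:tangent}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=3.9cm,y=0.55cm,font=\small]
\draw[->] (0,0)--(1.7,0) node[right]{$z$};
\draw[->] (0,-1.7)--(0,5.7);
\draw[thick,domain=0.18:1.6,samples=80] plot (\x,{1/\x});
\draw[thick,dashed,blue] (0,5)--(1,-1.25)--(1.6,-1.25);
\draw[dotted] (0.4,2.5)--(0.4,0) node[below]{$1-t$};
\draw[dotted] (1,-1.25)--(1,0) node[below right]{$1$};
\fill (0.4,2.5) circle (1.5pt);
\node at (1.25,1.5) {$z^{1-\alpha}$};
\node[blue,below] at (1.3,-1.25) {$\ell(\min\{z,1\})$};
\end{tikzpicture}
\caption{The two sides of \eqref{eq:tangent} for $\alpha=2$ and $t=0.6$. The horizontal piece lies on or below the axis exactly when $t\geq1/\alpha$.}
\label{fig:tangent}
\end{figure}

\begin{remark}\label{rem:tight}
For $1/\alpha\leq t<1$, equality holds in \eqref{eq:a} if and only if $P=Q(\,\cdot\mid A)$ for an event $A$ with $Q(A)=1-t$. Mutually absolutely continuous pairs come arbitrarily close to equality. For each $0<t<1/\alpha$, some pair violates the inequality in \eqref{eq:a}, so the threshold cannot be lowered. For $\alpha=2$ and $t<1/2$, \eqref{eq:b} is attained. These statements include the tightness claims of \cite{GSOS} and are verified in Appendix~\ref{app:tight}.
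\end{remark}

\begin{remark}
The same tangent proves the more general bound in \cite[Eq.~(22)]{ALCKS}. Let $\gamma\geq1$ and let $\delta=\E_Q[(L-\gamma)_+]$ be the hockey-stick divergence, so that $\E_P[\min\{\gamma Z,1\}]=1-\delta$. Replacing $(Z,t)$ by $(\gamma Z,\delta)$ in the proof of \eqref{eq:a} gives $\gamma^{1-\alpha}M\geq(1-\delta)^{1-\alpha}$ whenever $\delta\geq1/\alpha$. That is, $D_\alpha(P\|Q)\geq\log\gamma-\log(1-\delta)$.
\end{remark}

\section{Consequences for Strong Data Processing}
\label{sec:sdpi}
To apply Theorem~\ref{thm:pinsker} at the input of a channel, we solve its three inequalities for $t$. For $r\geq0$, let $\tau_\alpha(r)$ be the smallest of
\begin{equation}\label{eq:three}
\max\Big\{\frac1\alpha,\,1-e^{-r}\Big\},\qquad\frac12\sqrt{e^r-1},\qquad\sqrt{\frac r2},
\end{equation}
where the middle term is omitted if $\alpha<2$. The function $\tau_\alpha$ is nondecreasing, and Theorem~\ref{thm:pinsker} gives
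\begin{equation}\label{eq:inverse}
\TV(P\|Q)\leq\tau_\alpha\big(D_\alpha(P\|Q)\big).
\end{equation}
For the output, let $\Gamma_{\max}$ and $\Gamma_{\min}$ be the supremum and infimum of $P_Y(y)/Q_Y(y)$ over $P_X,Q_X\in\mathcal P$ and all $y$, ignoring ratios $0/0$. Set
\[
C\coloneqq\eta_{\TV}(P_{Y|X},\mathcal P)\,R_\alpha(\Gamma_{\max},\Gamma_{\min}).
\]

\begin{corollary}\label{cor:sdpi}
For all $P_X,Q_X\in\mathcal P$ with $P_X\ll Q_X$,
\[
D_{f_\alpha}(P_Y\|Q_Y)\leq C\,\tau_\alpha\big(D_\alpha(P_X\|Q_X)\big).
\]
\end{corollary}
\begin{IEEEproof}
We have $P_Y\ll Q_Y$. By Theorem~\ref{thm:reverse} and the definition of $\eta_{\TV}$, the left side is at most $C\,\TV(P_X\|Q_X)$. Now apply \eqref{eq:inverse}.
\end{IEEEproof}

For every $s$, the inverse $g_\alpha^{-1}(s)$ defined in \cite[Remark~10]{GSOS} equals one of the admissible terms in \eqref{eq:three} at $r=\frac1{\alpha-1}\log(1+s)$. Corollary~\ref{cor:sdpi} therefore implies \cite[Corollary~11]{GSOS}.

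\section{Consequences for Privacy Amplification}
\label{sec:rldp}
Let $W-X-Y$ be a Markov chain on finite alphabets. Suppose that $P_{X|W}$ is $(\varepsilon,\alpha)$-RLDP with $\varepsilon<\infty$, meaning that any two of its rows are mutually absolutely continuous and have Rényi-divergence at most $\varepsilon$. Take $\mathcal P$ to be the set of these rows. For all $w,w'$, Corollary~\ref{cor:sdpi} yields
\[
D_\alpha(P_{Y|W=w}\|P_{Y|W=w'})\leq\frac{\log\big(1+C\,\tau_\alpha(\varepsilon)\big)}{\alpha-1},
\]
which implies the amplification bound \cite[Eq.~(9)]{GSOS}.

\appendices
\section{Proof of Remark~\ref{rem:tight}}
\label{app:tight}
Let $1/\alpha\leq t<1$. By strict convexity and positivity of $z^{1-\alpha}$, inequality \eqref{eq:tangent} is strict unless $z=1-t$. Equality in \eqref{eq:a} thus means that $L=1/(1-t)$ holds $P$-almost surely. Equivalently, $P$ is $Q$ conditioned on the event $\{L>0\}$, and this event has $Q$-probability $1-t$.

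Now fix any $0<t<1$. For $0<h<1-t$, the distributions $P=(1-h,h)$ and $Q=(1-t-h,t+h)$ have full support and distance $t$. As $h\to0$,
\begin{align*}
M&=(1-h)^\alpha(1-t-h)^{1-\alpha}+h^\alpha(t+h)^{1-\alpha}\\
&=(1-t)^{1-\alpha}-\frac{1-\alpha t}{(1-t)^\alpha}\,h+o(h).
\end{align*}
So $M$ tends to $(1-t)^{1-\alpha}$, and if $t<1/\alpha$ it is strictly below this value for small $h$.

Finally, for $\alpha=2$ and $t<1/2$, the pair $P=(\frac12+t,\frac12-t)$, $Q=(\frac12,\frac12)$ has distance $t$ and $M=1+4t^2$. \qed

\end{document}
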